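# Escaping From Saddle Points Without Noise: Plain Gradient Descent for Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Huang, Jin and Yuan decompose an orthogonal tensor by minimizing the pairwise correlation of $d$ unit vectors, and they inject noise at every step to get past the saddle points. We show that the noise can be dropped when the norm constraints are enforced by a quadratic penalty. For every fixed penalty weight in $(1/2,1)$, plain gradient descent from one random starting point finds all $d$ components in polynomially many iterations. It uses exactly $d$ vectors, with no restarts, deflation or orthogonalization.

The main tool applies to quartic polynomials that are even in each coordinate of some unknown basis. In logarithmic coordinates, negative curvature forces gradient descent to expand volume in a fixed subspace. Since little volume is available, the trajectory can spend only a short total time near an entire class of saddle points, however many there are.

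## 1 Introduction

Gradient descent with added noise finds a local minimum of a robustly strict saddle function in polynomial time (Ge et al., 2015; Jin et al., 2017). Without noise, a random starting point still avoids strict saddles in the limit (Lee et al., 2016), but convergence can take exponential time (Du et al., 2017). The difficulty is that one random choice must serve for a long sequence of saddle points. While the iterate passes one of them, it may become exponentially well aligned with the stable manifold of the next.

The strict saddle theory was introduced together with an application. Given $T=\sum_{k=1}^d a_k^{\otimes4}$ with orthonormal $a_k$, Ge et al. (2015) proposed to solve
$$\min_{\|u_1\|=\dots=\|u_d\|=1}\ \sum_{i\ne j}T(u_i,u_i,u_j,u_j).\tag{1}$$
This problem has the features that make gradient descent slow. The vectors compete for the components, and a vector that loses must turn to a component on which its coordinate has been decaying exponentially.

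**Question:** Is noise needed to minimize this correlation objective in polynomial time, or is a random starting point enough?

We show that a random starting point is enough for the penalty form of (1), which has the same global minima:
$$F_\lambda(u_1,\dots,u_d)=\sum_{i\ne j}T(u_i,u_i,u_j,u_j)+\lambda\sum_{i=1}^d(\|u_i\|^2-1)^2.\tag{2}$$

### 1.1 Summary of Results

**Even quartics.** In the basis $\{a_k\}$, the function (2) is a quadratic in the squares of the coordinates. Strict saddles of such functions are of two kinds. At an *inner* saddle there is negative curvature among the nonzero coordinates. At an *outer* saddle, escape requires a zero coordinate to grow.

**Theorem 1 (informal).** *For an even quartic in $n$ variables, randomly initialized gradient descent with a small step size $\eta$ spends a total of $\tilde O(n/(\eta\gamma))$ iterations at points with inner curvature at least $\gamma$.*

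The saddle points need not be isolated, and we need not know which of them are visited.

**Tensor decomposition without noise.** The function (2) has exponentially many saddles of both kinds. We control the outer ones by deterministic arguments.

**Theorem 2 (informal).** *Fix $\lambda\in(1/2,1)$. With high probability, randomly initialized gradient descent on $F_\lambda$ finds all components of $T$ to accuracy $\epsilon$ in $\mathrm{poly}(d)\log(1/\epsilon)$ iterations.*

For $\lambda<1/2$ the function has spurious local minima. The degree of our polynomial is large and depends on $\lambda$. For $\lambda=1-\frac1{2d}$ we give a shorter proof with explicit exponents. For gradient descent with *projection* onto the spheres we prove the analogue of Theorem 1, but not of Theorem 2.

### 1.2 Related Works

**Gradient descent without noise.** Du et al. (2017) ask for classes of non-convex functions on which plain gradient descent is efficient. Known examples include the matrix square root (Jain et al., 2017), phase retrieval (Chen et al., 2019) and finding one element of a dictionary (Gilboa et al., 2019). These proofs track explicit quantities that keep the iterate away from the stable manifolds. Our proof does not locate those manifolds.

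**Finding many components at once.** Ge, Lee and Ma (2018) add the penalty in (2), with a large weight and a further regularizer, and optimize with noise. Ge, Ren, Wang and Zhou (2021) analyze an over-parametrized gradient flow with re-initialization. Şimşek et al. (2024) use non-interacting vectors and need a logarithmic factor more of them. Ben Arous et al. (2024) and Ren et al. (2025) treat interacting vectors when there are far fewer components than dimensions. We know of no earlier bound on the time that noiseless gradient descent takes on (1) or (2).

**Games and volume.** Gradient flow in squared coordinates is a Lotka–Volterra system, or equivalently a mirror flow (Amid and Warmuth, 2020). The link between time averages and logarithms in such systems is classical (Hofbauer and Sigmund, 1998). For the related multiplicative weights dynamics, Kleinberg et al. (2009) prove asymptotic avoidance of unstable equilibria, while Anagnostides et al. (2026) prove exponential lower bounds in potential games.

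Cheung and Piliouras (2019) and Flokas et al. (2020) use the full volume in logarithmic coordinates to prove instability. We use a lower-dimensional volume, measured by an increasing indefinite quadratic form. Such forms are a standard tool for estimating Lyapunov exponents (Wojtkowski, 2001). The new step is to turn their growth into a bound on running time.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Products, squares, logarithms, absolute values and inequalities of vectors are entrywise. The constants in $O(\cdot)$ are absolute, those in $O_\lambda(\cdot)$ depend only on $\lambda$, and $\tilde O(\cdot)$ hides logarithms. The failure probability $\zeta$ lies in $(0,1/2)$.

### 2.1 Gradient Descent

**Definition 3.** A function $f:\mathbb R^n\to\mathbb R$ is an *even quartic* if, in some orthonormal basis, $f(x)=q(x^2)$ with $q(p)=p^TBp-2b^Tp+\text{const}$ and $B$ symmetric.

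Gradient descent is the iteration $x_{t+1}=x_t-\eta\nabla f(x_t)$. It commutes with rotations, so we may analyze it in this basis although the algorithm does not know the basis. Put $p=x^2$, $X=\operatorname{diag}(x)$ and $r(p)=b-Bp$. Then
$$\nabla f(x)=-4x\,r(p),\qquad \nabla^2f(x)=8XBX-4\operatorname{diag}(r(p)).\tag{3}$$
With $h=8\eta$, the iteration gives
$$p_{t+1}=p_t\big(1+\tfrac h2r(p_t)\big)^2.\tag{4}$$
We call $h$ times a number of steps their *duration*.

### 2.2 Tensor decomposition

Throughout, $d\ge3$ and $T=\sum_ka_k^{\otimes4}$ for an orthonormal basis $a_1,\dots,a_d$ of $\mathbb R^d$. Thus $T(u,u,v,v)=\sum_k\langle u,a_k\rangle^2\langle v,a_k\rangle^2$. Sums over $i\neq j$ run over ordered pairs. Define
$$p_{ik}=\langle u_i,a_k\rangle^2,\qquad R_i(p)=\sum_kp_{ik},\qquad c_{ik}(p)=\sum_{j\ne i}p_{jk}.$$
The rows of $p$ correspond to vectors and its columns to components. Then $F_\lambda$ is an even quartic in $n=d^2$ variables, with
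$$q(p)=\langle p,c(p)\rangle+\lambda\sum_i(1-R_i)^2,\qquad r_{ik}(p)=\lambda(1-R_i)-c_{ik},\qquad b_{ik}=\lambda.\tag{5}$$

## 3 Gradient descent for even quartics

### 3.1 Inner saddle points

At a stationary point $x\,r(p)=0$, so the Hessian (3) has two blocks. It equals $8XBX$ on the support of $x$ and $-4\operatorname{diag}(r)$ off the support.

**Definition 4.** For $D\succeq0$ let $\nu(D)=\max\{0,-\lambda_{\min}(D^{1/2}BD^{1/2})\}$. The *inner curvature* at $x$ is $\nu(X^2)$. A strict saddle is *inner* if its inner curvature is positive, and *outer* otherwise.

**Theorem 5 (Escape theorem).** *Let $f$ be an even quartic with $B$ invertible. Let $\beta\ge2$ bound $\|B\|$, $\|B^{-1}\|$ and $\|r(p)\|_\infty$ for $p\in[0,1]^n$. Suppose that $x_0$ has a density bounded by $\beta^n$ and that the iterates stay in $[-1,1]^n$. If $\tau=Nh\ge1$ and $h\le1/(128\beta^5\tau^2)$, then with probability at least $1-\zeta$,*
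$$h\sum_{t<N}\nu(X_t^2)=O\big(n\log(n\beta\tau/\zeta)\big).$$

The right side grows only logarithmically with $\tau$. Over a long run, the inner curvature is therefore small at almost every step.

### 3.2 Proof sketch

Let $\theta=\log p$. In continuous time $\dot\theta=b-Be^\theta$. The difference $\delta$ of two trajectories satisfies $\dot\delta=-BD\delta$ for some $D\succeq0$ depending on time. Hence the indefinite form $Q(\delta)=-\delta^TB^{-1}\delta$ satisfies $\dot Q=2\delta^TD\delta\ge0$.

Let $V$ be the span of the eigenvectors of $B$ with negative eigenvalues, and let $\Pi$ be the orthogonal projection onto $V$. The form $Q$ is positive on $V$ and negative on $V^\perp$. So two trajectories whose starting points differ by a nonzero vector in $V$ never have the same projection. The next lemma is a discrete and quantitative form of this observation.

**Lemma 6 (Expansion).** *Let $B,\beta,h,N$ be as in Theorem 5. Suppose $0\preceq D_t\preceq I$ and $\|W_t-I\|\le h\beta$. Put $A_0=I$ and $A_{t+1}=(I-hW_tBD_t)A_t$. Then*
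$$|\det(\Pi A_N|_V)|\ge(2\beta)^{-n}\exp\Big(\frac h4\sum_{t<N}\nu(D_t)\Big).$$

Consider the starting points that accumulate inner curvature $M$. On each slice parallel to $V$, the map $\theta_0\mapsto\Pi\theta_N$ is injective and expands their volume by about $e^{M/4}$. Each coordinate of $\theta$ moves only $O(\beta\tau)$, so the image has small volume. Hence these starting points have small probability. The details are in Appendix A.

### 3.3 Constrained Problems

The same argument applies to projected gradient descent on (1), which normalizes every $u_i$ after each gradient step. Let $p_i$ be row $i$ of $p$, and let $H_i=\operatorname{diag}(p_i)-p_ip_i^T$.

**Theorem 7.** *Start projected gradient descent on (1) from independent uniform unit vectors. If $\tau=Nh\ge1$ and $h\le2^{-12}d^{-5}\tau^{-2}$, then with probability at least $1-\zeta$,*
$$h\sum_{t<N}\max_{i\ne j}\|H_i(t)^{1/2}H_j(t)^{1/2}\|=O\big(d^2\log(d\tau/\zeta)\big).$$

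The range of $H_i$ consists of the zero-sum vectors on the support of $p_i$. So $H_i^{1/2}H_j^{1/2}=0$ exactly when the two supports are disjoint or one of $u_i,u_j$ is a component up to sign. This is the weak stability condition of Kleinberg et al. (2009). Theorem 7 therefore covers every saddle of (1), except some at which a vector equal to $\pm a_k$ shares that component with another vector. We do not bound the time spent at these remaining saddles.

## 4 Tensor Decomposition Without Noise

### 4.1 Optimization problem for tensor decomposition

**Lemma 8.** *For $1/2<\lambda<1$, every stationary point of $F_\lambda$ is either a signed permutation of $(a_1,\dots,a_d)$ or a strict saddle. For $0<\lambda<1/2$, there is a local minimum that is not global.*

For $1/2<\lambda<1$, the inner saddles are those at which two vectors share a component. At an outer saddle the supports are disjoint and some vector is zero.

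> **Algorithm 1 (Plain gradient descent).**
> 1. Draw $u_1,\dots,u_d$ independently and uniformly from the unit ball.
> 2. Repeat $(u_1,\dots,u_d)\leftarrow(u_1,\dots,u_d)-\eta\nabla F_\lambda(u_1,\dots,u_d)$.

**Theorem 9 (Main Theorem).** *There are an absolute constant $C$ and constants $C_\lambda$ such that the following holds. Suppose that either*

*(a) $\lambda=1-\frac1{2d}$ and $\tau=Cd^8\log(d/\zeta)$, or*

*(b) $\lambda\in(1/2,1)$ is arbitrary and $\tau=(d\log(1/\zeta))^{C_\lambda}$.*

*Run Algorithm 1 with $0<\eta\le2^{-17}d^{-5}\tau^{-2}$. With probability at least $1-\zeta$, there are a permutation $\pi$ and signs $s_i$ such that for every $\epsilon\in(0,1)$,*
$$\max_i\|u_i(t)-s_ia_{\pi(i)}\|\le\epsilon\qquad\text{for all }t\ge\frac{\tau+7\log(1/\epsilon)}{\eta}.$$

### 4.2 Proof sketch

By Theorem 5 and the decrease of $F_\lambda$, at most steps the rows of $p$ have nearly disjoint supports and sums near $0$ or $1$. A row with sum near $0$ grows in every column whose sum is below $\lambda$. The danger is that the rows take turns being empty, with each turn longer than the last, as in the example of Du et al.

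In case (a), an entry of $p$ that dominates its row and column does so forever. Among the other rows, each full row occupies at least two columns, so at least half of these rows are empty. When $\lambda$ is close to $1$, this makes the product of the remaining entries grow at a constant exponential rate. That cannot continue for long.

In case (b) we average $p$ over windows of time. The symmetry of $B$ implies that these averages are nearly stationary when $F_\lambda$ decreases little. We then show that a full row can become empty in such a window only if all its nonzero entries are close to $\lambda$. This is impossible, since $\lambda<1<2\lambda$. Applying this at all time scales shows that $F_\lambda$ decays like a power of time until it is small. The details are in Appendix B.

## 5 Conclusion

One random starting point suffices to pass all the saddle points of the penalized correlation objective in polynomial time. The proof combines a general volume bound for inner saddles with arguments specific to the problem for outer saddles. It assumes exact gradients and a small step size, and we have not optimized the exponents. It remains open whether the result holds for projected gradient descent on (1), or for step sizes comparable to the inverse smoothness constant.

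## A Detailed Analysis for Section 3

**Proof of Lemma 6.** If $V=\{0\}$, then $\nu\equiv0$ and the claim is trivial. Otherwise define
$$Q(\delta,\delta')=-\delta^TB^{-1}\delta',\qquad \mu_t=\frac{1-t/N}{8\beta^2\tau},\qquad G_t(\delta)=Q(\delta)-\mu_t\|\delta\|^2,$$
where $Q(\delta)=Q(\delta,\delta)$. The term $\mu_t\|\delta\|^2$ will absorb the discretization error.

*Step 1: the forms increase.* Fix $t$ and $\delta\in\mathbb R^n$. Put $\omega=\delta^TD_t\delta$, $v=W_tBD_t\delta$ and $\delta^+=\delta-hv$. Since $\|D_t\delta\|\le\sqrt\omega\le\|\delta\|$, we have $\|v\|\le2\beta\sqrt\omega$ and $\delta^TB^{-1}v\ge\omega-h\beta^3\|\delta\|^2$. Hence
$$Q(\delta^+)\ge Q(\delta)+2h\omega-6h^2\beta^3\|\delta\|^2.$$
The inequality $4\mu_0\beta\|\delta\|\sqrt\omega\le\omega+4\mu_0^2\beta^2\|\delta\|^2$ gives
$$\mu_{t+1}\|\delta^+\|^2\le h\omega+(\mu_{t+1}+4h\beta^2\mu_0^2+4h^2\beta^2)\|\delta\|^2.$$
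By the choice of $\mu_0$ and the bound on $h$, each of $4h\beta^2\mu_0^2$ and $8h^2\beta^3$ is at most $(\mu_t-\mu_{t+1})/2$. Subtracting the two displays, and using $\beta\geq2$, yields
$$G_{t+1}(\delta^+)\ge G_t(\delta)+h\,\delta^TD_t\delta.\tag{6}$$

Let $\Gamma_t$ be the quadratic form $G_t(A_t\,\cdot)$ on $V$. By (6), $\Gamma_{t+1}\succeq\Gamma_t\succeq\Gamma_0\succeq I/(2\beta)$. So $V_t=A_tV$ has the same dimension as $V$, and $Q\ge G_t$ is positive definite on $V_t$. By Sylvester's law of inertia, $Q$ is negative definite on the $Q$-orthogonal complement of $V_t$.

*Step 2: one direction grows at rate $\nu$.* Suppose $\nu=\nu(D_t)>0$. Let $e$ be a unit eigenvector of $D_t^{1/2}BD_t^{1/2}$ with eigenvalue $-\nu$, and put $y=-BD_t^{1/2}e$. Then $Q(y)=\nu$, and for every $\delta$,
$$Q(y,\delta)^2=\langle e,D_t^{1/2}\delta\rangle^2\le\delta^TD_t\delta.$$
Write $y=y_1+y_2$, with $y_1\in V_t$ and $y_2$ in its $Q$-orthogonal complement. Then $Q(y_1)\ge\nu$ and $Q(y,y_1)=Q(y_1)$. Therefore
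$$y_1^TD_ty_1\ge Q(y_1)^2\ge\nu\,G_t(y_1).$$
By (6), all eigenvalues of $\Gamma_t^{-1}\Gamma_{t+1}$ are at least $1$, and one of them is at least $1+h\nu$. Since $h\nu\le1$, we get $\det\Gamma_{t+1}\ge e^{h\nu/2}\det\Gamma_t$.

*Step 3: return to Euclidean volume.* We have $G_N(\delta)=Q(\delta)\le\beta\|\Pi\delta\|^2$. With $m=\dim V$, it follows that
$$\beta^m\det(\Pi A_N|_V)^2\ge\det\Gamma_N\ge(2\beta)^{-m}\exp\Big(\frac h2\sum_{t<N}\nu(D_t)\Big).\qquad\blacksquare$$

The next lemma covers both the unconstrained and the projected iteration.

**Lemma 10.** *Let $B,\beta,h,N$ be as in Theorem 5. Let $\Theta\subseteq\mathbb R^n$ be closed and convex. Let $\Phi:\mathbb R^n\to\mathbb R$ be smooth, with $0\preceq\nabla^2\Phi\preceq I$ and $\|r(\nabla\Phi)\|_\infty\le\beta$ on $\Theta$. Consider the iteration*
$$\theta_{t+1}=\theta_t+2\log\big(1+\tfrac h2r(\nabla\Phi(\theta_t))\big).$$
*Let $\mathcal B$ be the set of $\theta_0\in[-\ell,\ell]^n$ such that $\theta_0,\dots,\theta_N\in\Theta$ and $h\sum_{t<N}\nu(\nabla^2\Phi(\theta_t))\ge M$. Then*
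$$\operatorname{vol}(\mathcal B)\le e^{-M/4}\big(4\beta(\ell+2\beta\tau\sqrt n)\big)^n.$$

*Proof.* Let $\Psi(\theta_0)=\theta_0+\Pi(\theta_N-\theta_0)$. This map is smooth near the compact set $\mathcal B$.

Let $\delta_t$ be the difference of two trajectories starting in $\mathcal B$. By the mean value theorem, $\delta_{t+1}=(I-hW_tBD_t)\delta_t$. Here $D_t$ is the average of $\nabla^2\Phi$ over the segment between the two points. The matrix $W_t$ is diagonal, with entries of the form $(1+hs/2)^{-1}$ where $|s|\le\beta$. So Lemma 6 applies. If the two starting points have the same image under $\Psi$, then $\delta_0\in V$ and $\Pi\delta_N=0$, which forces $\delta_0=0$. Thus $\Psi$ is injective on $\mathcal B$.

The derivative $A_t=\partial\theta_t/\partial\theta_0$ satisfies a recursion of the same form, with $D_t=\nabla^2\Phi(\theta_t)$. The derivative of $\Psi$ is block triangular with respect to $V\oplus V^\perp$, with diagonal blocks $\Pi A_N|_V$ and $I$. By Lemma 6, its determinant is at least $(2\beta)^{-n}e^{M/4}$ in absolute value on $\mathcal B$.

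Finally, $\|\theta_{t+1}-\theta_t\|_\infty\le2h\beta$, so $\|\Psi\|_\infty\le\ell+2\beta\tau\sqrt n$ on $\mathcal B$. The change of variables formula gives the claim. ∎

**Proof of Theorem 5.** Take $\theta=\log x^2$, $\Phi(\theta)=\sum_je^{\theta_j}$ and $\Theta=(-\infty,0]^n$. The iteration in Lemma 10 is then (4). Each $\theta_0$ has $2^n$ preimages $x_0$, and $|dx_j/d\theta_j|\le1/2$. So the density of $\theta_0$ is at most $\beta^n$. Also
$$\Pr(\|\theta_0\|_\infty>\ell)\le n(2\beta)^ne^{-\ell/2}.$$
Choose $\ell$ to make the right side $\zeta/2$. By Lemma 10, some $M=O(n\log(n\beta\tau/\zeta))$ makes $\beta^n\operatorname{vol}(\mathcal B)\le\zeta/2$. ∎

**Proof of Theorem 7.** Here $Bp=c(p)$ and $b=0$. The eigenvalues of $B$ are $-1$ and $d-1$, so we may take $\beta=2d$. Let $\Phi(\theta)=\sum_i\log\sum_ke^{\theta_{ik}}$ and $\Theta=\mathbb R^{d^2}$. Then $p_t=\nabla\Phi(\theta_t)$ is $e^{\theta_t}$ with its rows normalized, so Lemma 10 describes the projected iteration.

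The uniform start corresponds to taking each entry of $\theta_0$ to be the logarithm of an independent squared standard Gaussian. The density of $\theta_0$ is at most $1$, and $\|\theta_0\|_\infty=O(\log(d/\zeta))$ with probability at least $1-\zeta/2$.

For $D=\nabla^2\Phi=\bigoplus_iH_i$, the matrix $D^{1/2}BD^{1/2}$ has zero diagonal blocks and off-diagonal blocks $H_i^{1/2}H_j^{1/2}$. Restricting to two blocks shows that $\nu(D)\ge\|H_i^{1/2}H_j^{1/2}\|$. Lemma 10 completes the proof. ∎

## B Detailed Proofs for Section 4

### B.1 The landscape and basic estimates

Let $\mathcal P=\{p\ge0: R_i(p)\le1\text{ for all }i\}$, and define
$$g(p)=\sum_{i,k}p_{ik}r_{ik}^2,\qquad \sigma(p)=\sum_iR_i(1-R_i).$$
On $\mathcal P$ we have $\|r\|_\infty\le d$ and $0\le q\le d^2$. From (5),
$$\lambda\sigma(p)=\langle p,c\rangle+\langle p,r\rangle,\qquad q(p)=\lambda d-\langle b,p\rangle-\langle p,r\rangle.\tag{7}$$

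The matrix $B+I$ is the column-sum operator plus $\lambda$ times the row-sum operator. These operators commute and have eigenvalues $0$ and $d$. So the eigenvalues of $B$ are $-1$, $\lambda d-1$, $d-1$ and $(1+\lambda)d-1$. For $1/2<\lambda<1$ we may take $\beta=2d$.

Write $\nu=\nu(\operatorname{diag}p)$. For $i\ne j$, test $\operatorname{diag}(p)^{1/2}B\operatorname{diag}(p)^{1/2}$ on the vector with entries $\sqrt{p_{jk}}$ and $-\sqrt{p_{ik}}$ in positions $ik$ and $jk$. This gives
$$2(1-\lambda)\,p_{ik}p_{jk}\le\nu\,(p_{ik}+p_{jk}).\tag{8}$$

**Proof of Lemma 8.** Let $1/2<\lambda<1$ and consider a stationary point. If a column has two positive entries, (8) gives $\nu>0$, and the point is an inner saddle. Otherwise $c$ vanishes on the support of $p$, so each nonzero row has $R_i=1$. If no row is zero, then $p$ is a permutation matrix. If row $j$ is zero, then at most $d-1$ entries exceed $1/2$. So some column $k$ has sum at most $1/2$. Then $r_{jk}\ge\lambda-1/2>0$, and the point is a strict saddle by (3).

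For $\lambda<1/2$, take $u_1=(a_1+a_2)/\sqrt2$, $u_2=0$ and $u_i=a_i$ for $i\ge3$. On the support of $p$ we have $r=0$, and $B$ is positive semidefinite there. Off the support, $r<0$. In the expansion $q(p+\Delta)-q(p)=-2\langle r,\Delta\rangle+\Delta^TB\Delta$, the entries of $\Delta$ off the support are nonnegative. For small $\Delta$, the linear term dominates all quadratic terms involving these entries. So the point is a local minimum, with value $\lambda>0$. ∎

From now on $1/2<\lambda<1$.

**Lemma 11.** *Let $p\in\mathcal P$ and $h\le1/(8d)$, and let $p^+$ be the next iterate. Then $p^+\in\mathcal P$, and*
$$q(p^+)\le q(p)-hg(p),\qquad \langle p,c\rangle\le\frac{d^2\nu}{1-\lambda},\qquad \sigma(p)\le2\langle p,c\rangle+2\sqrt{dg(p)}.$$

*Proof.* Put $s=1-R_i$. Since $0<1+hr_{ik}/2\le1+hs/2$, we have $R_i(p^+)\le(1-s)e^{hs}\le1$.

The increment $\Delta=p^+-p=hpr(1+hr/4)$ satisfies $\langle r,\Delta\rangle\ge\frac34hg$ and $\|\Delta\|^2\le2h^2g$. Hence $q(p^+)-q(p)\le-\frac32hg+4dh^2g\le-hg$.

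The second inequality follows by summing (8). The third follows from (7) and Cauchy–Schwarz. ∎

**Lemma 12 (Local minimum).** *If $p\in\mathcal P$ and $q(p)\le1/100$, then there is a permutation $\pi$ with $p_{i\pi(i)}\ge3/4$ for all $i$. Moreover, $\min_\pm\|u_i\pm a_{\pi(i)}\|^2\le4q$ and $q\le28g$.*

*Proof.* We have $1-R_i\le\sqrt{2q}\le0.15$. The normalized rows $\hat p_i=p_i/R_i$ satisfy $\|\sum_i\hat p_i\|^2\ge d$. Therefore
$$\sum_i(1-\|\hat p_i\|^2)\le\sum_{i\ne j}\langle\hat p_i,\hat p_j\rangle\le q/0.85^2\le0.02.$$
The largest entry of $\hat p_i$ is at least $\|\hat p_i\|^2$, so row $i$ has an entry $p_{i\pi(i)}\ge3/4$. Two such entries in one column would give $q>1$. Hence $\pi$ is a permutation.

Let $o=\sum_ic_{i\pi(i)}$ be the sum of all other entries. Then $\frac32o\le\langle p,c\rangle\le2o+o^2$, so $o\le q$. The squared distance in the statement is at most
$$(1-p_{i\pi(i)})^2+o\le(\sqrt{2q}+q)^2+q\le4q.$$

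For $k\ne\pi(i)$ we have $r_{ik}\le-1/2$. Thus $g\ge\frac14o+\frac34\sum_ir_{i\pi(i)}^2$. On the other hand, the identity $\lambda(1-R_i)=r_{i\pi(i)}+c_{i\pi(i)}$ gives $q\le7o+4\sum_ir_{i\pi(i)}^2$. ∎

**Reduction of Theorem 9.** We write $q_t,r_t,g_t,\nu_t$ for the values at step $t$. Let $N=\lceil\tau/h\rceil$. It suffices to prove that
$$q_N\le1/100.\tag{9}$$
Indeed, Lemmas 11 and 12 then give $q_{N+s}\le e^{-hs/28}/100$. The distance at step $N+s$ is therefore at most $e^{-\eta s/7}$. Coordinates never change sign, and an entry of size at least $3/4$ still exceeds $1/2$ one step later. So the signs and the permutation stay fixed.

Replace $\tau$ by $Nh\le2\tau$, so that $h\le2^{-12}d^{-5}\tau^{-2}$. The unit ball contains a cube of side $2/\sqrt d$, so the initial density is at most $\beta^{d^2}$. Each single coordinate has density at most $d/2$. Put $w_t=-\log p_t\ge0$. By Theorem 5 and a union bound, with probability at least $1-\zeta$,
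$$\|w_0\|_\infty\le\Lambda,\qquad h\sum_{t<N}\nu_t\le d^2\Lambda,\qquad\text{where }1\le\Lambda=O(\log(d\tau/\zeta)).\tag{10}$$
The rest of the proof is deterministic and assumes (10). Lemma 11 and (4) also give
$$h\sum_{t<N}g_t\le d^2,\qquad \|w_{t+1}-w_t+hr_t\|_\infty\le h^2d^2.\tag{11}$$

### B.2 Warm up: a penalty weight close to one

We prove (9) in case (a). Put $\alpha=1-\lambda=1/(2d)$. Call the entry $(i,k)$ *locked* if
$$p_{ik}-\tfrac4\alpha c_{ik}\ge1-\tfrac\alpha2.$$
For such an entry, $r_{jk}\le\lambda-p_{ik}\le-\alpha/2$ for all $j\ne i$. So $c_{ik}^+\le(1-h\alpha/4)c_{ik}$. Also $r_{ik}\ge-c_{ik}$, so $p_{ik}^+\ge p_{ik}-hc_{ik}$. It follows that a locked entry stays locked.

Locked entries lie in distinct rows and distinct columns. Let $\mathcal R_t$ and $\mathcal C_t$ be the sets of rows and columns with no locked entry at step $t$. They have a common size $m=m_t$. Define
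$$Z_t=\sum_{(i,k)\in\mathcal R_t\times\mathcal C_t}(w_t)_{ik}\ge0,\qquad S_t=\sum_{(i,k)\in\mathcal R_t\times\mathcal C_t}(r_t)_{ik}.$$
These sets only shrink, and $w\ge0$. Hence (11) gives
$$Z_{t+1}\le Z_t-hS_t+h^2d^4.\tag{12}$$
At every step, $S_t\ge-\sum_{i,k}c_{ik}\ge-d^2$.

Call a step *quiet* if $\nu_t\le10^{-4}d^{-4}$ and $g_t\le10^{-4}d^{-3}$. By (10) and (11), the other steps have total duration $\tau'=O(d^6\Lambda)$. Suppose that (9) fails. We claim that $S_t\ge1/5$ at each quiet step $t<N$.

At a quiet step, Lemma 11 gives $\langle p,c\rangle\le2\cdot10^{-4}/d$ and $\sigma\le\alpha/16$. Thus
$$\sum_i\min(R_i,1-R_i)\le\alpha/8.\tag{13}$$
If $m=0$, these bounds give $q_t<1/100$, contrary to our assumption. So $m\ge1$.

Call an entry *large* if it exceeds $2\cdot10^{-4}d^{-3}$. By (8), each column has at most one large entry. In any row or column, the entries that are not large sum to at most $\alpha^2/32$.

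Consider a row $i\in\mathcal R_t$ with $R_i\ge1/2$. By (13), $R_i\ge1-\alpha/8$. If the row had only one large entry, that entry would satisfy $p_{ik}\ge1-\alpha/4$ and $4c_{ik}/\alpha\le\alpha/8$, and so would be locked. Hence the row has at least two large entries. Both lie in $\mathcal C_t$, since every other column already has a large entry. There are therefore at most $m/2$ such rows, and (13) gives
$$\rho:=\sum_{i\in\mathcal R_t}R_i\le\frac m2+\frac\alpha8.$$
Each row outside $\mathcal R_t$ has mass at most $\alpha/2$ in $\mathcal C_t$. By (5),
$$S_t\ge\lambda m(m-\rho)-(m-1)\rho-m(d-m)\frac\alpha2\ \ge\ \frac m2\Big(1-\alpha d-\frac\alpha2\Big)\ge\frac15.$$
This proves the claim.

Summing (12) now yields
$$0\le Z_N\le d^2\Lambda-\frac{\tau-\tau'}5+d^2\tau'+1.$$
So $\tau=O(d^8\Lambda)$, which is false when $C$ is large enough. This proves Theorem 9(a). ∎

### B.3 All penalty weights

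Put $\gamma=\min(\lambda-\frac12,1-\lambda)$ and $K=\lceil10/\gamma^2\rceil$. A *window* is a set of steps $J=\{t_0,\dots,t_1-1\}$ with $0\le t_0<t_1\le N$. We write $|J|=h(t_1-t_0)$ for its duration and $\bar p_J\in\mathcal P$ for the average of $p_t$ over $J$. Define
$$E_J=h\sum_{t\in J}(q_t-q_{t_1}).$$
Since $q_t$ is nonincreasing, $E_{J'}\le E_J$ whenever $J'\subseteq J$. Since $r$ is affine, (11) gives
$$\big\||J|\,r(\bar p_J)-(w_{t_0}-w_{t_1})\big\|_\infty\le\tau hd^2\le1/d.\tag{14}$$
At step $t$, the sum of the entries of $p$ changes by $h\langle p_t,r_t\rangle+h^2g_t/4$. This sum stays in $[0,d]$, so
$$\Big|h\sum_{t\in J}\langle p_t,r_t\rangle\Big|\le2d.\tag{15}$$

We first show that averages are nearly stationary when $q$ decreases little.

**Lemma 13.** *For windows $J'\subseteq J$,*
$$\langle\bar p_J,|r(\bar p_{J'})|\rangle\le\frac{2E_J+O(d^2)}{|J'|}.$$

*Proof.* All indices $s,t$ in the sums below range over $J$. By (11), the vector $w_{t_0}+w_{t_1}-2w_s$ equals $h\sum_{t<s}r_t-h\sum_{t\ge s}r_t$, up to $1/d$ in each entry. Take the inner product with $hp_s$ and sum over $s$. Bounding the terms with $t=s$ by (15), we get
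$$h\sum_s\langle p_s,w_{t_0}+w_{t_1}-2w_s\rangle=h^2\sum_{t<s}\big(\langle p_s,r_t\rangle-\langle p_t,r_s\rangle\big)+O(d|J|).$$
By the symmetry of $B$ and (7), each summand on the right equals
$$\langle b,p_s-p_t\rangle=(q_t-q_s)+\langle p_t,r_t\rangle-\langle p_s,r_s\rangle.$$
The terms $q_t-q_s$ contribute at most $|J|E_J$. The other terms contribute $O(d|J|)$, by (15). Also $\langle p_s,w_s\rangle\le d^2$, because $z\log(1/z)\le1$. Therefore
$$\langle\bar p_J,w_{t_0}+w_{t_1}\rangle\le E_J+O(d^2).$$

For $t_0\le t\le t_1$, split $J$ at $t$ and apply this bound to each nonempty part. Since $w\ge0$, we obtain $\langle\bar p_J,w_t\rangle\le E_J+O(d^2)$. Now apply (14) to $J'$ and use this bound at both of its endpoints. ∎

The next lemma says that a row cannot be full in one nearly stationary average and empty in another.

**Lemma 14.** *For $p,p'\in\mathcal P$, put $\mathcal D(p,p')=\langle p+p',|r(p)|+|r(p')|\rangle$. Then*
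$$\sum_iR_i(p)(1-R_i(p'))\le K\big(\sigma(p)+\mathcal D(p,p')\big).$$

*Proof.* Primes denote quantities evaluated at $p'$. For $i\ne j$ we have $0\le c_{jk}-p_{ik}\le c_{ik}$ and $|c_{jk}-\lambda|\le R_j+|r_{jk}|$. Since also $|p_{ik}-\lambda|\le1$,
$$|p_{ik}-\lambda|\le\min(1,c_{ik})+\min(1,R_j+|r_{jk}|).\tag{16}$$
Multiply (16) by $p_{ik}p'_{jk}$ and sum over $k$ and $i\ne j$. By (7) and the bound $c'_{ik}\le1+|r'_{ik}|$, the first term contributes
$$\sum_{i,k}p_{ik}c'_{ik}\min(1,c_{ik})\le\langle p,c\rangle+\langle p,|r'|\rangle\le\sigma+\langle p,|r|+|r'|\rangle.$$
By the bound $c_{jk}\le1-R_j+|r_{jk}|$, the second term contributes
$$\sum_{j,k}p'_{jk}c_{jk}\min(1,R_j+|r_{jk}|)\le\sigma+2\langle p',|r|\rangle.$$
The left side sums to $\sum_{i,k}p_{ik}|p_{ik}-\lambda|\,c'_{ik}$. Put $\phi_i=\sum_kp_{ik}|p_{ik}-\lambda|$. Since $\lambda(1-R'_i)=c'_{ik}+r'_{ik}$, we conclude that
$$\lambda\sum_i(1-R'_i)\phi_i\le2\sigma+2\mathcal D.\tag{17}$$

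Next we show that
$$\phi_i+R_i(1-R_i)\ge\gamma^2R_i/2.\tag{18}$$
Let $z$ be the largest entry in row $i$, and let $e=R_i-z$. All other entries of the row are at most $1/2$. Moreover, $|z-\lambda|+1-R_i\ge1-\lambda-e\ge\gamma-e$. So the left side of (18) is at least $\gamma e+z\max(0,\gamma-e)$. If $e\ge\gamma R_i/2$, the first term suffices. Otherwise $z\ge R_i/2$ and $\gamma-e\ge\gamma/2$, and the second term suffices.

Multiply (18) by $1-R'_i$ and sum over $i$. By (17),
$$\frac{\gamma^2}2\sum_iR_i(1-R'_i)\le5\sigma+4\mathcal D.\qquad\blacksquare$$

The last lemma bounds the total deficit of the rows when no entry is growing.

**Lemma 15.** *If $p\in\mathcal P$ and $r(p)\le\gamma/4$, then*
$$\sum_i(1-R_i)\le\frac6\gamma\big(\sigma(p)+\langle p,|r(p)|\rangle\big).$$

*Proof.* The claim is immediate if all $R_i\ge\gamma/4$. Otherwise choose $j$ with $R_j<\gamma/4$. Then each column $k$ has sum at least $c_{jk}=\lambda(1-R_j)-r_{jk}\ge(1+\gamma)/2$.

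In a column with no entry above $1/2$, every $c_{ik}$ is at least $\gamma/2$. Such a column contributes at least $\gamma/4$ to $\langle p,c\rangle$, so there are at most $4\langle p,c\rangle/\gamma$ of them. Entries above $1/2$ lie in distinct rows. Hence at most $4\langle p,c\rangle/\gamma$ rows have $R_i\le1/2$. The remaining rows contribute at most $2\sigma$ to the left side. Finally, $\langle p,c\rangle\le\sigma+\langle p,|r|\rangle$ by (7). ∎

**Proof of Theorem 9(b).** Suppose that (9) fails. Let $L=K^4$. Let $\kappa\in(0,1/2]$ be a small constant, chosen below in terms of $\lambda$. The implied constants do not depend on $\kappa$.

*Step 1: choice of a window.* Among the powers $L^j\le N$, choose one that maximizes $L^{\kappa j}q_{L^j}$. Put $J_*=\{0,\dots,L^j-1\}$, $\tau_*=|J_*|$ and $q_*=q_{L^j}>1/100$. By maximality,
$$q_{L^{j-i}}\le L^{\kappa i}q_*\quad(0\le i\le j),\qquad \tau_*\ge\frac\tau L\,(100d^2)^{-1/\kappa}.\tag{19}$$
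We choose $C_\lambda$ after $\kappa$, so we may assume that $\tau_*\ge4(\Lambda+1)/\gamma$.

For $0\le l\le j$, divide $J_*$ into $L^l$ equal windows, which we call level $l$. Let $\sigma_l$ be the average of $\sigma(\bar p_J)$ over these windows, and let $\mathcal E_l$ be the sum of their $E_J$. The drop $q_t-q_{t+1}$ enters $\mathcal E_l$ with weight at most $h\min(t+1,L^{j-l})$. Therefore
$$\mathcal E_l\le h\sum_{t<L^{j-l}}(q_t-q_*)\le hd^2+\tau_*q_*\sum_{i\ge l}L^{-i}\big(L^{\kappa(i+1)}-1\big).$$
The second inequality applies (19) to the steps $L^{j-i-1}\le t<L^{j-i}$. By convexity, $L^{\kappa y}-1\le2\kappa L^{y/2}$ for $y\ge0$. Hence
$$\mathcal E_l=O_\lambda\big(\kappa\tau_*q_*L^{-l/2}+1\big).\tag{20}$$

*Step 2: passing between scales.* Let $J$ be a window of level $l<j$, and let $J'$ range over its $L$ subwindows of level $l+1$. Since $\bar p_{J'}\le L\bar p_J$, Lemma 13 gives
$$\mathcal D(\bar p_{J'},\bar p_J)=O_\lambda\big((E_J+d^2)/|J|\big).$$
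Apply Lemma 14 with $p=\bar p_{J'}$ and $p'=\bar p_J$. The average of its left side over $J'$ is exactly $\sigma(\bar p_J)$. Averaging also over $J$ and using (20), we obtain
$$\sigma_l\le K\sigma_{l+1}+O_\lambda\big(\kappa q_*L^{-l/2}+d^2L^l/\tau_*\big).\tag{21}$$

*Step 3: the finest scale.* Let $l_*$ be the least integer with $L^{l_*}\ge\tau_*^{2/3}$. Then $l_*\le j$, and the windows of level $l_*$ have duration at most $\tau_*^{1/3}$. Write $R=(R_1,\dots,R_d)$. For any window $J$,
$$\sigma(\bar p_J)=\operatorname*{avg}_{t\in J}\sigma(p_t)+\operatorname*{avg}_{t\in J}\|R(p_t)-R(\bar p_J)\|^2.$$
By (4), $\|R(p_{t+1})-R(p_t)\|\le2h\sqrt{g_t}$. By Cauchy–Schwarz, the last average is then at most $4|J|\,h\sum_{t\in J}g_t$. Together with Lemma 11, (10) and (11), this gives
$$\sigma_{l_*}=O_\lambda\Big(\frac{d^4\Lambda}{\tau_*}+\sqrt{\frac{d^3}{\tau_*}}+\frac{d^2}{\tau_*^{1/3}}\Big)=O_\lambda\big(d^4\Lambda\tau_*^{-1/3}\big).$$
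Since $L=K^4$, we have $K^{l_*}=O_\lambda(\tau_*^{1/6})$, $(KL)^{l_*}=O_\lambda(\tau_*^{5/6})$ and $\sum_lK^lL^{-l/2}\le2$. Iterating (21) from $l=0$ to $l_*-1$ therefore yields
$$\sigma(\bar p_{J_*})=\sigma_0=O_\lambda\big(\kappa q_*+d^4\Lambda\tau_*^{-1/6}\big).\tag{22}$$

*Step 4: the contradiction.* Write $\bar p=\bar p_{J_*}$. The window $J_*$ starts at step $0$, so (10), (14) and $w\ge0$ give $r(\bar p)\le(\Lambda+1)/\tau_*\le\gamma/4$. Thus Lemma 15 applies to $\bar p$. Lemma 13 and (20) give
$$\langle\bar p,|r(\bar p)|\rangle=O_\lambda(\kappa q_*+d^2/\tau_*).$$
Average the second identity in (7) over $J_*$. By (15), Lemma 15 and (22),
$$q_*\le\operatorname*{avg}_{t\in J_*}q_t\le\lambda\sum_i(1-R_i(\bar p))+\frac{2d}{\tau_*}=O_\lambda\big(\kappa q_*+d^4\Lambda\tau_*^{-1/6}\big).$$

Choose $\kappa$ so small that the first term on the right is at most $q_*/2$. Since $q_*>1/100$, it follows that $\tau_*=O_\lambda(d^{24}\Lambda^6)$. By (19),
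$$\tau=O\big(d^{24+2/\kappa}\log^6(d\tau/\zeta)\big)\cdot C'_\lambda$$
for a constant $C'_\lambda$ depending only on $\lambda$. This is false when $C_\lambda$ is large enough. So (9) holds, and the theorem follows. ∎
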